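# The exact selection threshold for the AR process with an unknown, possibly heavy-tailed error law

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how small the non-zero parameters of a sparse autoregressive (AR) process can be if their positions among $p$ candidate lags are to be found from $n$ observations. The errors are independent with an unknown smooth density, and need not have a variance or a mean. Let $I(\delta)$ be the mutual information between $\varepsilon'$ and $\varepsilon+\delta\varepsilon'$ for two independent errors, and let $\eta>0$. If $nI(\delta)\le(1-\eta)\log p$, no method can locate even a single parameter of value $\delta$. If there are $p^{o(1)}$ non-zero parameters and each satisfies $nI(\beta_j)\ge(1+\eta)\log p$, a polynomial-time procedure that does not use the error law finds them all. For symmetric $\alpha$-stable errors the threshold is $(\alpha\log p/n)^{1/\alpha}$. The same rate is attained for any number of non-zero parameters, and $p$ may be within a polylogarithmic factor of $n$. When $\alpha<2$ and $p$ grows polynomially, penalized least squares misses this rate by a power of $p$, however it is tuned.

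Keywords: autoregressive process, subset selection, infinite variance, mutual information, sharp threshold, adaptation

## 1. Introduction

Subset selection for the autoregressive (AR) process is the problem of deciding which of $p$ candidate lags have non-zero parameters. Penalized least squares avoids comparing all $2^p$ subsets and has been studied for growing $p$ (Nardi and Rinaldo, 2011; Basu and Michailidis, 2015; Kazemipour *et al.*, 2017). Na and Kwon (2018) proved the strong oracle property for a class of non-convex penalties. They assumed four moments and $p^2/n\to0$, and in the well-conditioned case they required the non-zero parameters to be much larger than $\sqrt{\log p/n}$. This is a sufficient condition for one method. It leaves open how small the parameters can really be, and how the answer depends on the errors.

The high-dimensional literature mostly treats heavy tails as an obstacle and aims to recover the Gaussian rate under moment conditions (Wong *et al.*, 2020; Halder and Michailidis, 2022; Wang and Tsay, 2023). For fixed $p$, however, errors with tail index $\alpha<2$ allow estimation at the faster rate $n^{-1/\alpha}$ (Davis *et al.*, 1992; Andrews *et al.*, 2009). Takanami *et al.* (2026) describe a related gain in regression with stable features. Selection results with heavy-tailed errors concern consistency for the order (Knight, 1989), root-$n$ oracle properties for fixed $p$ (Xu *et al.*, 2012; Sang and Sun, 2015), or piecewise constant parameters (Baranowski *et al.*, 2024). We know of no earlier result that gives even the optimal rate of subset selection when $p$ grows and the variance is infinite.

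In this paper, we find the threshold together with its constant. In the minimax sense, a parameter of value $\delta$ can be selected exactly when $nI(\delta)$ exceeds $\log p$, where $I(\delta)$ is the mutual information between $\varepsilon'$ and $\varepsilon+\delta\varepsilon'$. For normal errors this gives $\sqrt{2\log p/n}$, and for Cauchy errors it gives $\log p/n$. The threshold is attained in polynomial time without knowing the error law or its tail index. In contrast, penalized least squares with Cauchy errors needs parameters of order at least $p/n$.

Mutual information thresholds are known for support recovery with independent designs, a known noise law and exhaustive search (Scarlett and Cevher, 2017). Our lower bound uses the same information density argument (Verdú and Han, 1994). The main work is the upper bound. Here the design is generated by the errors, and the strong lags must be removed with an accuracy that can be far finer than $n^{-1/2}$. The tests must then attain the exact large deviation exponent of an unknown law. We borrow the linear programming form of the Yule–Walker equations (Han *et al.*, 2015), medians over blocks (Nemirovsky and Yudin, 1983), a Newton step related to that of Wilson (1969), and the dependence measure of Wu (2005). Testing by empirical mutual information comes from universal decoding (Csiszár and Körner, 1981). For fixed order and finite variance, adaptation to the error density goes back to Kreiss (1987).

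Section 2 defines the procedures and Section 3 states their asymptotic properties. Section 4 gives examples, and the proofs are in the Appendix.

## 2. Subset selection for the AR process

We observe $y_1,\dots,y_n$ from the stationary causal process

$$y_t=\sum_{j=1}^p\beta_jy_{t-j}+\varepsilon_t,\quad t\in\mathbb Z,\tag{2.1}$$

where the errors are independent and identically distributed (iid) with a density $f$ that does not depend on $n$. They are not assumed to be centered, so an intercept is absorbed in $f$. The target is $\mathcal S=\{j:\beta_j\ne0\}$. For $\mathbf b\in\mathbb R^p$, write $\phi_{\mathbf b}(z)=1-\sum_jb_jz^j$, and put $\phi=\phi_{\boldsymbol\beta}$ and $\psi=1/\phi$. Norms of power series are norms of their coefficient sequences. The residuals of $\mathbf b$ are $e_t=y_t-\sum_jb_jy_{t-j}$. We use

$$\tau(x)=\min(1,|x|),\qquad h(\delta)=E\,\tau(\delta\varepsilon)^2,\qquad G=\lceil p\log^2n\rceil,\qquad\lambda_0=(\log n)^{-1/2}.$$

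A *block* is an interval of time. Its *core* $\mathcal T$, of size $m$, is what remains after the first $G+2p$ times are removed. Statistics are sums over cores and never involve the first $G$ observations of a block. A *paired block* consists of two blocks of equal length. It is treated as one block whose observations are the differences of corresponding observations. If a required core is empty, the procedure stops and selects nothing.

**Pilot.** On a paired block, let $\hat\rho_j=\sum_{t,t-j\in\mathcal T}y_ty_{t-j}/\sum_{t\in\mathcal T}y_t^2$. Put $\hat{\mathbf R}=(\hat\rho_{|i-j|})_{i,j\le p}$ and $\hat{\boldsymbol\rho}=(\hat\rho_1,\dots,\hat\rho_p)^T$. The pilot is a minimizer of

$$\|\hat{\mathbf R}\mathbf b-\hat{\boldsymbol\rho}\|_\infty+\|\mathbf b\|_1/\log n.$$

**Update $U(\mathbf b,\delta,K)$.** Divide a stretch of data into $K$ paired blocks of equal length and put $\delta'=\delta/(4\|\phi_{\mathbf b}\|_1)$. On each paired block and for each $j\le p$, find the root of the decreasing function

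$$F_j(a)=\sum_{t\in\mathcal T}\tanh(e_t-ae_{t-j})\tanh(\delta'e_{t-j}).\tag{2.2}$$

Bisection on $[-1,1]$ to accuracy $\delta'$ suffices. Let $\hat a_j$ be the median of the $K$ roots. The output $\tilde{\mathbf b}$ is defined by

$$\phi_{\tilde{\mathbf b}}(z)=\phi_{\mathbf b}(z)\Big(1-\sum_{j=1}^p\hat a_jz^j\Big)\pmod{z^{p+1}}.$$

**The estimator $\hat{\boldsymbol\beta}^\lambda$.** Suppose that $N$ consecutive observations and $0<\lambda\le\lambda_0$ are given. Let $i_0$ be the largest integer with $2^{i_0}\lambda\le\lambda_0$, and let $H_u$ set to zero all coordinates of modulus at most $u/2$. Compute the pilot on the first half of the data and apply $H_{2^{i_0}\lambda}$ to obtain $\mathbf b$. Cut the second half into stretches of lengths $\lfloor N/(4i^2)\rfloor$, $i\ge1$. For $i=i_0,\dots,1$, use the $i$th stretch to replace $\mathbf b$ by

$$H_{2^{i-1}\lambda}\big(U(\mathbf b,\,2^{i-3}\lambda,\,\lceil24\log(pi)\rceil)\big).$$

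The final vector is $\hat{\boldsymbol\beta}^\lambda$.

This estimator attains the optimal rate. To attain the optimal constant we add a test of independence between $e_t$ and $e_{t-j}$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals 1 on $[-1,1]$ and vanishes outside $[-2,2]$. Fix an enumeration of the *test functions*

$$T(x,u)=uP(x,u)\chi(x/Q)\chi(u/Q),$$

where $P$ is a polynomial with rational coefficients and $Q\in\mathbb N$. Expanding $P$ in monomials gives $T(x,u)=\langle A(x),B(u)\rangle$, with smooth compactly supported vector functions $A,B$ and $B(0)=0$. For a block, a lag $j$ and a scale $s$, define

$$Z=\sum_{t\in\mathcal T}\Big\{\langle A(e_t),V_t\rangle-\log\Big(\frac1m\sum_{t'\in\mathcal T}\exp\langle A(e_{t'}),V_t\rangle\Big)\Big\},\tag{2.3}$$

where $V_t$ is $B(se_{t-j})$ minus its average over $\mathcal T$. Thus $Z/m$ is an empirical version of the Donsker–Varadhan lower bound for mutual information.

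**The selector $\hat{\mathcal S}$.** Let $q\ge1$ be an upper bound for $|\mathcal S|$ with $\log q=o(\log p)$. Put

$$\omega=\big\lfloor(\log p/\log(2q))^{1/10}\big\rfloor,\qquad d=\lceil\log\log(\omega+3)\rceil.$$

Let $\mathcal D$ contain those of the first $d$ test functions for which $|A|,|A'|,|A''|,|B|,|B'|\le d$. Divide the sample into $\omega+3$ stretches of length $N=\lfloor n/(\omega+3)\rfloor$.

1. Treat the first stretch as a block and let $\hat h(u)=m^{-1}\sum_{t\in\mathcal T}\tau(uy_t)^2$. Define $\lambda$ and $\delta$ by $N\hat h(\lambda)=\omega\log p$ and $N\hat h(\delta)=\omega^{-6}\log p$, truncating both at $\lambda_0$.
2. On the second stretch compute $\hat{\boldsymbol\beta}^\lambda$. Let $\mathcal A$ be its support.
3. On the third stretch compute $\tilde{\mathbf b}=U(\hat{\boldsymbol\beta}^\lambda,\delta,\lceil\omega^{-7}\log p\rceil)$. Let $s_j$ be the point of $[-\lambda,\lambda]$ closest to $\tilde b_j$.
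4. Visit the lags $j\notin\mathcal A$ in increasing order. At lag $j$, use the residuals of $(\tilde b_i1\{i\in\mathcal A\})_{i\le p}$ for the current $\mathcal A$, and the scale $s_j$. Add $j$ to $\mathcal A$ if some $T\in\mathcal D$ gives $Z\ge(1+1/d)(\log p)/\omega$ on each of the last $\omega$ stretches, treated as blocks.

The final set is $\hat{\mathcal S}$. The procedure uses only the data, $p$ and $q$. It needs one linear program and polynomially many evaluations of elementary functions.

## 3. Asymptotic properties

### 3.1. Model assumptions

Fix $0<r<1$ and $M>1$. Let $\Theta$ be the set of $\boldsymbol\beta\in\mathbb R^p$ for which $\phi$ has no zeros in the closed unit disc and

$$\sum_k|\phi_k|^r\le M,\qquad\sum_k|\psi_k|^r\le M.$$

This is a uniform version of the usual summability condition for linear processes with heavy tails. For large $M$ it covers any fixed causal model, and any multiplicative seasonal model with fixed causal factors and arbitrary periods. It also covers every $\boldsymbol\beta$ with $\sum_j|\beta_j|^r\le1-1/M$. Throughout, we assume

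$$p\to\infty,\qquad p\le n/\log^8n.\tag{3.1}$$

Put $\ell(x,u)=\log\{f(x)/f(x+u)\}$, and let $D(u)=E\,\ell(\varepsilon,u)$ be the Kullback–Leibler divergence of a shift by $u$. We use the following conditions, in which $K_0$ is a constant.

(E1) The density $f$ has bounded variation. For some $\theta\in(r,1]$, we have $h(a\delta)\le K_0a^{2\theta}h(\delta)$ for all $a,\delta\in(0,1]$.

(E2) The density $f$ is positive and twice continuously differentiable, and $J=\int f'^2/f<\infty$. The function $D$ is continuous, and $D(u)\sim Ju^2/2$ as $u\to0$.

(E3) For some $\kappa>0$, the function $\Phi(u)=u^21\{|u|\le1\}+|u|^\kappa1\{|u|>1\}$ satisfies $E\,\ell(\varepsilon,u)^2\le K_0\Phi(u)$ for all $u$, and $E\,\Phi(\delta\varepsilon)\le K_0h(\delta)$ for $0<\delta\le1$.

The inequality in (E1) holds with $\theta=1$ if the variance is finite. By Potter's bounds, it holds with any $\theta<\alpha/2$ if $P(|\varepsilon|>x)$ is regularly varying with index $-\alpha$, $0<\alpha\le2$. It implies $P(|\varepsilon|>x)\le h(1/x)=O(x^{-2\theta})$. Hence $E|\varepsilon|^r<\infty$, and $y_t=\sum_k\psi_k\varepsilon_{t-k}$ is well defined. For small enough $r$, all three conditions hold for the normal law, every Student law and every symmetric stable law (Section 4).

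### 3.2. The selection threshold

The first theorem gives the rate. It needs only (E1) and does not restrict $|\mathcal S|$.

**Theorem 1.** *(Optimal rate) Assume (E1). There is $C_0=C_0(f,r,M)$ with the following property. If $\hat{\boldsymbol\beta}^\lambda$ is computed from $N\ge n/\log n$ observations, with $\lambda\le\lambda_0$ and $Nh(\lambda)\ge C_0\log p$, then*

$$\inf_{\boldsymbol\beta\in\Theta}P_{\boldsymbol\beta}\Big(|\hat\beta_j^\lambda-\beta_j|\le\min(\lambda,|\beta_j|)\text{ for all }j\Big)\to1,$$

*uniformly in such $\lambda$. In particular, $\hat{\boldsymbol\beta}^\lambda$ has support $\mathcal S$ with probability tending to 1 if $\min_{j\in\mathcal S}|\beta_j|>\lambda$.*

Let $I(\delta)$ be the mutual information between $\varepsilon'$ and $\varepsilon+\delta\varepsilon'$, where $\varepsilon,\varepsilon'$ are independent with density $f$. The next theorem is our main result.

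**Theorem 2.** *(Exact threshold) Assume (E1)–(E3) and fix $\eta\in(0,1)$.*

*(i) Let $\delta_n\to0$ be non-zero with $nI(\delta_n)\le(1-\eta)\log p$. Let $P_j$ be the law of the process whose only non-zero parameter is $\beta_j=\delta_n$. Every selector $\tilde{\mathcal S}$, even one that knows $f$ and $\delta_n$, satisfies*

$$\frac1p\sum_{j=1}^pP_j\big(\tilde{\mathcal S}=\{j\}\big)\to0.$$

*(ii) Let $\log q=o(\log p)$. Then $P_{\boldsymbol\beta}(\hat{\mathcal S}=\mathcal S)\to1$, uniformly over all $\boldsymbol\beta\in\Theta$ such that $|\mathcal S|\le q$ and*

$$nI(\beta_j)\ge(1+\eta)\log p\quad\text{whenever }0<|\beta_j|\le\lambda_0.$$

**Corollary 1.** *Under (E1)–(E3), put*

$$\delta_n^*=\Big(\frac{\alpha\log p}{n}\Big)^{1/\alpha}\quad\text{for symmetric $\alpha$-stable errors},\qquad\delta_n^*=\Big(\frac{2\log p}{n\sigma^2J}\Big)^{1/2}\quad\text{for errors with variance }\sigma^2<\infty.$$

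*The conclusion of Theorem 2(i) holds if $0<|\delta_n|\le(1-\eta)\delta_n^*$. The signal condition in Theorem 2(ii) can be replaced by $\min_{j\in\mathcal S}|\beta_j|\ge(1+\eta)\delta_n^*$.*

**Remark 1.** Lemma 5 shows that $I(\delta)\asymp h(\delta)$ as $\delta\to0$. Under (E1)–(E3), Theorem 1 with $N=n$ is therefore optimal up to a constant factor, both for selection and for estimation in the maximum norm.

**Remark 2.** Above the threshold, any estimator refitted on $\hat{\mathcal S}$ equals its oracle version with probability tending to 1. The threshold does not depend on $M$, so strong lags and correlation between neighboring lags do not raise it. The reason is causality: once the lags below $j$ have been fitted, no other parameter can cancel $\beta_j$ in the residuals.

### 3.3. Penalized least squares

For symmetric errors, consider the objective function

$$\sum_{t=p+1}^n\Big(y_t-\sum_jb_jy_{t-j}\Big)^2+2(n-p)\sum_j\int_0^{|b_j|}w_\lambda(x)\,dx,\tag{3.2}$$

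where $w_\lambda$ is non-increasing and $(\lambda-x/a)_+\le w_\lambda(x)\le\lambda$ for a fixed $a>0$. This includes the LASSO and all penalties of Na and Kwon (2018), among them the smoothly clipped absolute deviation and minimax concave penalties.

**Theorem 3.** *Let $f$ be symmetric with $P(|\varepsilon|>x)\sim c_0x^{-\alpha}$, where $\alpha\in(0,4)\setminus\{2\}$, and put $\bar\alpha=\min(\alpha,2)$. Assume $(np)^{1/\alpha}\ge n^{1/\bar\alpha+\zeta}$ for some $\zeta>0$. Let $\mathcal S=\{1\}$ and*

$$\beta_1=o\big((np)^{1/\alpha}n^{-2/\bar\alpha}\big).$$

*Then, with probability tending to 1, there is no $\lambda>0$ for which (3.2) has a local minimizer with support $\mathcal S$.*

**Remark 3.** For $\alpha<2$ and polynomially growing $p$, penalized least squares thus needs parameters of order at least $(p/n)^{1/\alpha}$, while $(\log p/n)^{1/\alpha}$ is attainable. No rule for choosing the tuning parameter can close this gap.

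## 4. Examples

**Example 1.** Let $f$ be a Student density or a symmetric stable density with $\alpha<2$. Then $f$ is smooth, $f'/f$ is bounded, and $f(x)\asymp(1+|x|)^{-1-\alpha}$, where $\alpha$ is the tail index. Hence

$$|\ell(x,u)|\le C\min\{|u|,\log(2+|u|)\}.$$

Condition (E2) follows by dominated convergence from $D(u)=E(\ell-1+e^{-\ell})$. The first bound in (E3) holds for every $\kappa>0$. The second follows from (E1) when $\kappa<2\theta$, because $P(|\delta\varepsilon|>x)\le K_0x^{-2\theta}h(\delta)$ for $x\ge1$.

**Example 2.** For standard normal errors, $\ell(x,u)=xu+u^2/2$, and the conditions hold with $\theta=1$ and $\kappa=4$. Since $\sigma^2J\ge1$ with equality only for normal laws, these laws have the largest threshold among the finite variance laws of Corollary 1.

Table 1 lists some consequences of Corollary 1 and Theorem 3. For the $t_3$ law, $\sigma^2J=2$.

Table 1: Selection thresholds, where $c>0$ is arbitrary

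| Error law | Exact threshold | Penalized least squares fails below the order |
|---|---|---|
| Normal | $\sqrt{2\log p/n}$ | (Theorem 3 does not apply) |
| Student $t_3$ | $\sqrt{\log p/n}$ | $(p/n^2)^{1/3}$, if $p\ge n^{1/2+c}$ |
| Symmetric stable, $\alpha<2$ | $(\alpha\log p/n)^{1/\alpha}$ | $(p/n)^{1/\alpha}$, if $p\ge n^c$ |
| Cauchy | $\log p/n$ | $p/n$, if $p\ge n^c$ |

## 5. Concluding remarks

The error law enters the subset selection problem through the single function $I$, and heavy tails make the problem easier. The threshold is a minimax one, so a particular model with strong lags may allow even weaker ones to be found.

The constant is established for $p^{o(1)}$ non-zero parameters, and only the rate beyond that. The errors are iid, whereas Na and Kwon (2018) also allow conditional heteroscedasticity under four moments. The sequences $\omega$ and $d$ grow very slowly, and we make no claim about the finite sample performance of $\hat{\mathcal S}$.

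## Appendix

Unless stated otherwise, $c,C>0$ depend only on $f$, $r$ and $M$. We take $n$ large, and all bounds are uniform over $\Theta$. For a random vector, $\|X\|$ is its $L^2$ norm.

Put $\nu(\delta)=h(\delta)^{1/2}=\|\tau(\delta\varepsilon)\|$. This function is subadditive and increasing in $|\delta|$, and $\nu(a\delta)\le|a|\nu(\delta)$ for $|a|\ge1$. By (E1),

$$|a|\nu(\delta)\le\nu(a\delta)\le C|a|^\theta\nu(\delta),\qquad|a|,|\delta|\le1.\tag{A.1}$$

Let $\xi=\varepsilon-\varepsilon'$. For $|\delta|\le1$ and every real $v$,

$$c\,\nu(\delta)\le\|\tau(\delta\xi)\|\le2\|\tau(\delta(\varepsilon+v))\|.\tag{A.2}$$

The upper bound is the triangle inequality. For the lower bound, restrict to an event $\{|\varepsilon'|\le C\}$ of probability at least $1/2$ to get $\nu(\delta)\le C\|\tau(\delta\xi)\|+C|\delta|$. Then use $\|\tau(\delta\xi)\|\ge|\delta|\,\|\tau(\xi)\|$.

**Lemma 1.** *Assume (E1). Then $\sum_{k>G}|\psi_k|^r\le e^{-c\log^2n}$. For any non-random family of disjoint blocks, with the first $G$ observations of each deleted, the joint law is within $o(1)$ in total variation of the product of its marginals.*

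**Proof:** On the closed unit disc, $|\phi|\ge1/\|\psi\|_1\ge c$. Also $|\phi'|\le Cp$ on $|z|\le1+1/p$. Hence $|\psi|\le C$ on $|z|\le1+c/p$, and Cauchy's estimate gives $|\psi_k|\le C(1+c/p)^{-k}$. This proves the first claim.

Construct $y'$ by replacing $(\varepsilon_t)_{t\le0}$ with an independent copy, and condition on both pasts. Then $x_t=y_t-y_t'$ is fixed and solves the homogeneous recursion for $t\ge1$. Applying the filter $\phi$ to $x_t1\{t>G\}$ gives a sequence $u_t$ supported on $G<t\le G+p$. Adding $u_t$ to the errors of $y'$ produces a process equal to $y_t$ for all $t>G$.

Since $f$ has bounded variation, the conditional laws of $(y_t)_{t>G}$ and $(y_t')_{t>G}$ differ in total variation by at most $\tau(C\sum_t|u_t|)$. As $\tau(x)\le|x|^r$, the expectation of this bound is at most $Cp\sum_{k>G}|\psi_k|^r$. The second claim follows by induction over the at most $n$ blocks, as in Yu (1994). □

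All blocks in Section 2 have non-random positions. In the proofs of Theorems 1 and 2(ii) we may therefore treat them as independent, and condition each step on the earlier ones. A paired block then follows (2.1) with symmetric errors distributed as $\xi$.

For a square integrable function $X$ of $(\varepsilon_{-k})_{k\ge0}$, possibly vector valued, let $X_t$ denote its time shifts. Put

$$\Delta_k(X)=\|X-E(X\mid\varepsilon_{-l},\,l\ne k)\|.$$

Then $\Delta_k(X)\le\|X-X'\|$ for every $X'$ that does not depend on $\varepsilon_{-k}$.

**Lemma 2.** *The following bounds hold, and they also hold up to constants with $\xi$ in place of $\varepsilon$.*

*(a) $|E\langle X-EX,Y-EY\rangle|\le\sum_k\Delta_k(X)\Delta_k(Y)$.*

*(b) $\|\sum_{t=1}^m(X_t-EX)\|\le\sqrt m\sum_k\Delta_k(X)$.*

*(c) Let $X=A(\sum_kc_k\varepsilon_{-k})$, where $|A|$ and the Lipschitz constant of $A$ are at most $C_A$. Then*

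$$\Delta_k(X)\le2C_A\nu(c_k),\qquad\Delta_k(\langle X,Y\rangle)\le C_A\Delta_k(Y)+2C_A\nu(c_k)\|Y\|.$$

**Proof:** Parts (a) and (b) are standard (Wu, 2005). The projections

$$\Pi_kX=E(X\mid\varepsilon_{-l},\,l\ge k)-E(X\mid\varepsilon_{-l},\,l>k)$$

are orthogonal, sum to $X-EX$, and satisfy $\|\Pi_kX\|\le\Delta_k(X)$. This gives (a). For fixed $k$, the shifts of $\Pi_kX$ are martingale differences, which gives (b).

For (c), let $X'$ be $X$ with $\varepsilon_{-k}$ set to zero, and let $Y'=E(Y\mid\varepsilon_{-l},\,l\ne k)$. Then $|X-X'|\le2C_A\tau(c_k\varepsilon_{-k})$, and this bound is independent of $Y'$. Now write $\langle X,Y\rangle-\langle X',Y'\rangle=\langle X,Y-Y'\rangle+\langle X-X',Y'\rangle$. □

**Lemma 3.** *Under the assumptions of Theorem 1, the pilot $\tilde{\mathbf b}$ satisfies $\|\tilde{\mathbf b}-\boldsymbol\beta\|_\infty\le C/\log n$ with probability tending to 1.*

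**Proof:** Let $x$ be the sequence $\xi_t1\{t\in\mathcal T\}$, and let $w=\psi*x$. Then

$$\|y1_{\mathcal T}-w\|_2\le\sum_k|\psi_k|\,\|\xi1_{(\mathcal T-k)\triangle\mathcal T}\|_2.$$

By Lemma 1 and an $r$th moment bound, the terms with $k>G$ sum to $o_P(1/n)$. For $k\le G$, the symmetric differences lie in one set $\mathcal E$ of $2G$ times. Exchangeability gives

$$E\big(\|\xi1_{\mathcal E}\|_2^2/\|\xi1_{\mathcal E\cup\mathcal T}\|_2^2\big)\le2G/m.$$

Since $1/\|x\|_2=O_P(1)$, it follows that $\|y1_{\mathcal T}-w\|_2/\|x\|_2=O_P(\sqrt{G/m})$.

Let $c_k=\sum_tx_tx_{t-k}/\|x\|_2^2$, so that $c_0=1$ and $|c_k|\le1$. The signs of the $x_t$ are independent of their moduli. Also $E(x_s^2x_t^2/\|x\|_2^4)\le1/\{m(m-1)\}$ for $s\ne t$. Hence $Ec_k^2\le1/m$ for $k\ne0$, and $\max_{0<|k|\le G+p}|c_k|=O_P(\sqrt{G/m})$.

With $\gamma_j=\sum_k\psi_k\psi_{k+|j|}$, we have

$$\sum_tw_tw_{t-j}/\|x\|_2^2=\sum_k\gamma_{j-k}c_k.$$

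Here $\gamma_0\ge1$, $\sum_k|\gamma_k|\le C$ and $\sum_{|k|>G}|\gamma_k|=o(1/n)$. Therefore

$$\max_{j\le p}|\hat\rho_j-\gamma_j/\gamma_0|=O_P(\sqrt{G/m})=o_P(1/\log n).$$

Let $\Gamma=(\gamma_{i-j})_{i,j\le p}$. When the last maximum is at most $1/\log n$, the Yule–Walker equations and the minimality of $\tilde{\mathbf b}$ give

$$\frac{\|\Gamma(\tilde{\mathbf b}-\boldsymbol\beta)\|_\infty}{\gamma_0}\le\|\hat{\mathbf R}\tilde{\mathbf b}-\hat{\boldsymbol\rho}\|_\infty+\frac{1+\|\tilde{\mathbf b}\|_1}{\log n}\le\frac{2(1+\|\boldsymbol\beta\|_1)}{\log n}.$$

The formula of Gohberg and Semencul (1972) states that $\Gamma^{-1}=L_1L_1^T-L_2L_2^T$. Here $L_1,L_2$ are lower triangular Toeplitz matrices with first columns $(1,-\beta_1,\dots,-\beta_{p-1})$ and $(\beta_p,\dots,\beta_1)$. The absolute row sums of $\Gamma^{-1}$ are thus at most $2\|\phi\|_1^2\le C$, which proves the lemma. □

Call $\mathbf b$ *$\lambda$-accurate* if $|b_j-\beta_j|\le\min(\lambda,|\beta_j|)$ for all $j$. If $\|\tilde{\mathbf b}-\boldsymbol\beta\|_\infty\le\lambda/4$, then $H_\lambda(\tilde{\mathbf b})$ is $\lambda$-accurate.

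**Lemma 4.** *Assume (E1). There is $C_1$ with the following property. Let $\mathbf b$ be a fixed $\lambda$-accurate vector, and suppose that $C_1\lambda^{1+\theta-r}\le\delta\le\lambda\le\lambda_0$. If the core size in $\tilde{\mathbf b}=U(\mathbf b,\delta,K)$ satisfies $mh(\delta)\ge C_1$, then*

$$P\big(\|\tilde{\mathbf b}-\boldsymbol\beta\|_\infty>\delta\big)\le2pe^{-K/8},\qquad P\Big(\max_{j\in\mathcal S}|\tilde b_j-\beta_j|>\delta\Big)\le2(|\mathcal S|+1)^2e^{-K/8}.$$

**Proof:** We have $\|\phi_{\mathbf b}\|_1\le C$, so $\delta'\asymp\delta$. On a paired block, $e_t=\sum_kg_k\xi_{t-k}$ with $g=1+\psi(\phi_{\mathbf b}-\phi)$. Thus $g_0=1$, $\|g-1\|_\infty\le C\lambda$ and $\sum_k|g_k|^r\le C$. Consequently,

$$\sum_{k\ge1}|g_k|^\theta\le C\lambda^{\theta-r},\qquad\|g-1\|_1\le C\lambda^{1-r}.$$

Fix $j$ and take $a=g_j-\delta'$. The summand in (2.2) at time 0 is $XY$, where

$$X=\tanh\Big(\sum_{k\ge0}c_k\xi_{-k}\Big),\qquad Y=\tanh\Big(\delta'\sum_{k\ge j}g_{k-j}\xi_{-k}\Big),\qquad c_k=g_k-ag_{k-j},$$

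and $g_k=0$ for $k<0$. Here $c_j=\delta'$, $|c_k|\le C\lambda$ for $k\ge1$, and $\sum_k|c_k|^r\le C$.

Condition on $\xi_{-j}$ and put $u=\delta'\xi_{-j}$. The conditional means of $X$ and $Y$ both have the form $E\tanh(u+W)$, with $W$ symmetric and $E|W|^r\le C$. Such a function of $u$ is odd. For $u\ge0$ it equals

$$\tfrac12E\{\tanh(W+u)-\tanh(W-u)\}\ge c\,\tau(u).$$

By (A.2), the product of the two conditional means has expectation at least $ch(\delta)$. By Lemma 2(a),(c) and (A.1), the conditional covariance is bounded in modulus by

$$C\sum_{k>j}\nu(c_k)\nu(\delta'g_{k-j})\le C\nu(\lambda)\nu(\delta)\lambda^{\theta-r}\le C\,\frac{\lambda^{1+\theta-r}}{\delta}\,h(\delta).$$

For large $C_1$ we obtain $EF_j(a)\ge cmh(\delta)$.

Next, $\|Y\|+\sum_k\Delta_k(Y)\le C\nu(\delta)$ and $\sum_k\nu(c_k)\le C$. Lemma 2(b),(c) therefore gives $\operatorname{Var}F_j(a)\le Cmh(\delta)$. For large $C_1$, Chebyshev's inequality shows that the root is below $g_j-\delta'$ with probability at most $1/4$. The same argument applies on the other side. Allowing for the bisection error, Hoeffding's inequality gives

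$$P(|\hat a_j-g_j|>2\delta')\le2e^{-K/8}.$$

Write $\hat a(z)=\sum_j\hat a_jz^j$. Since $\phi_{\mathbf b}=\phi g$,

$$\phi_{\tilde{\mathbf b}}-\phi=\phi_{\mathbf b}\,(g-1-\hat a)-(\phi_{\mathbf b}-\phi)(g-1)\pmod{z^{p+1}}.$$

The coefficients of the second product are at most $C\lambda^{2-r}\le\delta/2$ in modulus. The $j$th coefficient of the first involves only the $\hat a_{j-i}$ with $i\in\mathcal S\cup\{0\}$ and $i<j$. It is at most $\delta/2$ when these have error at most $2\delta'$. Union bounds finish the proof. □

Let $\mu=E\varepsilon$ if the variance is finite, and $\mu=0$ otherwise. Put $\bar D(\delta)=E\,D(\delta(\varepsilon-\mu))$. For a test function $T=\langle A,B\rangle$, define

$$A_0=A-EA(\varepsilon),\qquad L(v)=\log E\exp\langle A_0(\varepsilon),v\rangle,$$

$$\Psi_T(a,s)=E\{\langle A_0(\varepsilon+a\varepsilon'),v\rangle-L(v)\},\quad\text{where }v=B(s\varepsilon')-EB(s\varepsilon').$$

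**Lemma 5.** *Assume (E1)–(E3). Then $I(\delta)\sim\bar D(\delta)\asymp h(\delta)$ as $\delta\to0$. For every $\eta>0$ there is a test function $T$ such that $\liminf\Psi_T(a,s)/I(\delta)\ge1-\eta$ as $\delta\to0$, $a/\delta\to1$ and $s/\delta\to1$.*

**Proof:** *Step 1: size of $\bar D$.* By (E2), and by Pinsker's inequality for large $|u|$, we have $D(u)\ge c\tau(u)^2$. By (E2) and (E3), $D\le C\min(\Phi,\Phi^{1/2})$. Put $u_\delta=\delta(\varepsilon'-\mu)$. Then $E\Phi(u_\delta)\le Ch(\delta)$, so (A.2) gives $\bar D\asymp h$. Moreover,

$$E\,D(u_\delta)1\{|u_\delta|>R\}\le CR^{-\kappa/2}h(\delta),\qquad R\ge1.\tag{A.3}$$

*Step 2: removing the centering.* For a fixed smooth function $B$ that is bounded, has bounded derivative and vanishes at zero,

$$\|B(s\varepsilon')-EB(s\varepsilon')-B(u_\delta)\|=o(\nu(\delta)).\tag{A.4}$$

If the variance is finite, divide by $\delta$. Both the centered term and $B(u_\delta)/\delta$ converge in $L^2$ to $B'(0)(\varepsilon'-\mu)$. If the variance is infinite, then $\nu(\delta)/|\delta|\to\infty$. In that case $\nu(s-\delta)=o(\nu(\delta))$ by (A.1). The bound $E\tau(\delta\varepsilon)\le|\delta|R+\nu(\delta)P(|\varepsilon|>R)^{1/2}$, valid for every $R$, shows that the mean is also $o(\nu(\delta))$.

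Apply (A.4) to $B$, and also to $u\mapsto EA_0(\varepsilon+u)$ with $a$ in place of $s$. Since $\nabla L(0)=0$ and $L$ has bounded Hessian, we obtain for fixed $T$

$$\Psi_T(a,s)=E\,D_T(u_\delta)+o(h(\delta)),\qquad D_T(u)=E\,T(\varepsilon+u,u)-\log E\,e^{T(\varepsilon,u)}.\tag{A.5}$$

*Step 3: choice of $T$.* We claim that for all $R\ge1$ and $\eta'>0$, some test function satisfies

$$D_T(u)\ge D(u)1\{|u|\le R\}-\eta'\tau(u)^2\quad\text{for all }u.\tag{A.6}$$

First consider $T^*(x,u)=\chi(x/Q)\chi(u/R)\log\{f(x-u)/f(x)\}$. Since $\log y\le y-1$,

$$D_{T^*}(u)\ge\int\{f(x-u)T^*-f(x)(e^{T^*}-1)\}\,dx.$$

The integrand is concave in $T^*$, vanishes at zero and is maximal at the log likelihood ratio. It is therefore non-negative for our choice. For $|u|\le R$ this gives

$$D_{T^*}(u)\ge D^Q(u):=\int_{-Q}^Q\Big\{f(x-u)\log\frac{f(x-u)}{f(x)}-f(x-u)+f(x)\Big\}dx.$$

The functions $D^Q(u)/u^2$ extend continuously to zero with value $\int_{-Q}^Qf'^2/(2f)$. As $Q\to\infty$ they increase to the continuous function $D(u)/u^2$. By Dini's theorem the convergence is uniform on $[-R,R]$. Thus $T^*$ satisfies (A.6) with $\eta'/2$ when $Q$ is large.

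Now $T^*=uS^*$ with $S^*\in C^1$ compactly supported. By the Weierstrass theorem, $S^*$ is a $C^1$ limit of functions $S=P(x,u)\chi(x/Q')\chi(u/Q')$, with $Q'$ large and fixed. For $T=uS$,

$$D_T(u)=uE\{S(\varepsilon+u,u)-S(\varepsilon,u)\}-\log E\exp\big(u\{S(\varepsilon,u)-ES(\varepsilon,u)\}\big).$$

Both terms change by $O(u^2\|S-S^*\|_{C^1})$ when $S$ is replaced by $S^*$, and both vanish for $|u|>2Q'$. This proves (A.6). By (A.3) and (A.5), we can therefore choose $T$ with $\liminf\Psi_T(a,s)/\bar D(\delta)\ge1-\eta$.

*Step 4: comparison with $I$.* Mutual information is at most the average divergence of the conditional output law from any fixed law. Taking the law of $\varepsilon+\delta\mu$ gives $I(\delta)\le\bar D(\delta)$.

For the converse, use the inequality $\mathrm{KL}(P\|Q)\ge E_PW-\log E_Qe^W$ for bounded $W$ (Donsker and Varadhan, 1975), conditionally on $\varepsilon'$. It gives

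$$I(\delta)\ge\Psi_T(\delta,\delta)+E\{L(v)-L_\delta(v)\},$$

where $L_\delta$ is the log moment generating function of $A_0(\varepsilon+\delta\varepsilon')$. The linear part of $L_\delta$ contributes nothing because $Ev=0$. The Hessian of $L_\delta$ converges to that of $L$ uniformly on bounded sets. Hence the last expectation is $o(E|v|^2)=o(h(\delta))$. As $\eta$ is arbitrary, $I\sim\bar D$. □

Write $\lesssim$ for an inequality that holds up to a factor $n^{o(1)}$, uniformly in all choices. Note that $q$, $\omega$ and $e^{Cd^2}$ are all $\lesssim1$. With $v_t=B(s\varepsilon_{t-j})-EB(s\varepsilon)$, define the ideal statistic

$$Z^\circ(a)=\sum_{t\in\mathcal T}\{\langle A_0(\varepsilon_t+a\varepsilon_{t-j}),v_t\rangle-L(v_t)\}.$$

**Lemma 6.** *Let $e_t=\sum_kg_k\varepsilon_{t-k}$ with $g_0=1$, where $g$ and $s$ are non-random and satisfy*

$$\nu(s)+\sum_{k\ge1}\nu(g_k)\lesssim n^{-1/2},\qquad\sum_{k\ge1}\nu(sg_k)\lesssim n^{-(1+\theta)/2}.\tag{A.7}$$

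*If $n\lesssim m\le n$ and $T\in\mathcal D$, then $E|Z-Z^\circ(g_j)|\lesssim n^{-\theta/2}$.*

**Proof:** Replacing $A$ by $A_0$ does not change $Z$. Put

$$X_t=A_0(e_t),\quad X_t^\circ=A_0(\varepsilon_t+g_j\varepsilon_{t-j}),\quad Y_t=B(se_{t-j})-EB(se_{t-j}),\quad W_t=Y_t-v_t.$$

Bars denote averages over $\mathcal T$, so $V_t=Y_t-\bar Y$. By (A.7) and Lemma 2,

$$\|X_t-A_0(\varepsilon_t)\|+\|\bar X\|\lesssim n^{-1/2},\qquad\|\bar Y\|\lesssim n^{-1},\qquad\|W\|+\sum_k\Delta_k(W)\lesssim n^{-(1+\theta)/2}.$$

For the last bound, note that $\Delta_k(W)=0$ for $k<j$, that $\Delta_j(W)\le\|W\|$, and that $\Delta_k(W)\lesssim\nu(sg_{k-j})$ for $k>j$.

*The linear terms.* Their difference is

$$\sum_t\langle X_t-X_t^\circ,v_t\rangle+\sum_t\langle X_t,W_t\rangle-m\langle\bar X,\bar Y\rangle.$$

The third term has $L^1$ norm $\lesssim n^{-1/2}$.

For the second term, Lemma 2(a) gives $|E\langle X,W\rangle|\lesssim n^{-1-\theta/2}$, since only indices $k\ge j\ge1$ contribute. Lemma 2(c) gives $\sum_k\Delta_k(\langle X,W\rangle)\lesssim n^{-(1+\theta)/2}$. By Lemma 2(b), this term has $L^2$ norm $\lesssim n^{-\theta/2}$.

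For the first term, let $R=\sum_{k\ne0,j}g_k\varepsilon_{-k}$. It is independent of $(\varepsilon_0,\varepsilon_{-j})$, and we have $|X-X^\circ|\lesssim\tau(R)$ and $\|\tau(R)\|\lesssim n^{-1/2}$. The coefficient $\Delta_k(\langle X-X^\circ,v\rangle)$ is thus $\lesssim n^{-1}$ for $k=0,j$, and it is $\lesssim\nu(g_k)\nu(s)$ otherwise. These coefficients sum to $\lesssim n^{-1}$.

To bound the mean, write $E(X-X^\circ\mid\varepsilon_{-j})=H(g_j\varepsilon_{-j})$, where $H(u)=E\{A(\varepsilon_0+u+R)-A(\varepsilon_0+u)\}$. Both $|H|$ and $|H'|$ are $\lesssim n^{-1/2}$, so $|H(u)-H(0)|\lesssim n^{-1/2}\tau(u)$. Since $Ev=0$,

$$|E\langle X-X^\circ,v\rangle|\lesssim n^{-1/2}\nu(g_j)\nu(s)\lesssim n^{-3/2}.$$

The first term therefore has $L^2$ norm $\lesssim n^{-1/2}$.

*The logarithmic terms.* Let $\hat L(v)=\log(m^{-1}\sum_t\exp\langle X_t-\bar X,v\rangle)$. Since $\sum_tV_t=0$, the logarithmic terms of $Z$ sum to $\sum_t\hat L(V_t)$. Both $L$ and $\hat L$ vanish at zero together with their gradients, and their Hessians are bounded by $4d^2$.

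Let $\Xi=\sup_{|v|\le2d}|\nabla^2\hat L(v)-\nabla^2L(v)|$. Comparing $X_t$ with the iid vectors $A_0(\varepsilon_t)$ gives, uniformly in $l\ge1$,

$$\Big\|\frac1m\sum_tX_t^{\otimes l}-EA_0(\varepsilon)^{\otimes l}\Big\|\lesssim l(2d)^ln^{-1/2}.$$

Expand $m^{-1}\sum_t\exp\langle X_t,v\rangle$ and $e^{L(v)}$, with their first two derivatives, in power series. Both functions are at least $e^{-4d^2}$ on $|v|\le2d$, so we obtain $\|\Xi\|\lesssim n^{-1/2}$. Finally,

$$\sum_t|\hat L(V_t)-L(v_t)|\le\Xi\sum_t|v_t|^2+4d^2\sum_t|W_t-\bar Y|\,(|V_t|+|v_t|).$$

The $v_t$ are iid with $|v_t|\le2d$ and $E|v_t|^2\lesssim1/n$, so $\|\sum_t|v_t|^2\|\lesssim1$. By the Cauchy–Schwarz inequality, the right side has expectation $\lesssim n^{-\theta/2}$. □

We now prove the results of Section 3.

**Proof of Theorem 1:** Since $2^{i_0}\lambda>\lambda_0/2$, Lemma 3 shows that the thresholded pilot is $2^{i_0}\lambda$-accurate with probability tending to 1.

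From $nh(\lambda)\ge1$ and (A.1) we get $i_0=O(\log n)$. Every block used thus has length at least $cn/\log^4n$, which is much larger than $G$ by (3.1). The core size $m_i$ at stage $i$ is at least $cN/(i^3\log p)$. By (A.1),

$$m_i\,h(2^{i-3}\lambda)\ge c\,4^{\theta i}i^{-3}\,\frac{Nh(\lambda)}{\log p}\ge cC_0.$$

For large $C_0$, Lemma 4 applies with accuracy $2^i\lambda$ and $\delta=2^{i-3}\lambda$. Its condition on $\delta$ holds because $2^i\lambda\le\lambda_0\to0$. Stage $i$ therefore turns a $2^i\lambda$-accurate vector into a $2^{i-1}\lambda$-accurate one, except with probability at most $2p(pi)^{-3}$. These probabilities sum to $O(p^{-2})$. □

**Proof of Theorem 2(i):** Write $\delta=\delta_n$. By Lemma 5, $nh(\delta)\le C\log p$. Let $P_0$ be the law under which $y_1,\dots,y_n$ are iid copies of $\varepsilon+\delta\mu/(1-\delta)$. Given $(y_t)_{t\le0}$, the log likelihood ratio of $P_j$ with respect to $P_0$ is

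$$\Lambda=\sum_{t=1}^n\ell(\varepsilon_t,u_t+w_t),\qquad u_t=\delta(\varepsilon_{t-j}-\mu),\qquad w_t=\sum_{l\ge1}\delta^{l+1}(\varepsilon_{t-(l+1)j}-\mu).$$

Since $\Phi(\sum_{l\ge1}x_l)\le\sum_{l\ge1}\Phi(2^lx_l)$, conditions (E1) and (E3) give

$$E\Phi(w_t)\le C\sum_{l\ge1}h\big(\delta(2\delta)^l\big)=o(h(\delta)).$$

The difference $\Lambda-\sum_tD(u_t+w_t)$ is a sum of martingale differences, and its variance is at most $Cnh(\delta)$ by (E3). The iid sum $\sum_tD(u_t)$ has mean $n\bar D(\delta)$ and variance at most $Cnh(\delta)$.

For every $\eta'>0$ there is $C_{\eta'}$ such that

$$|D(u+w)-D(u)|\le\eta'\Phi(u)+C_{\eta'}\Phi(w).$$

When $|w|/|u|$ is small, this follows from the continuity of $D(u)/u^2$ for bounded $u$, and from $D\le C\Phi^{1/2}$ for large $u$. Otherwise it follows from $D\le C\Phi$. Hence $E\sum_t|D(u_t+w_t)-D(u_t)|=o(\log p)$.

Thus $\Lambda\le(1-\eta+o_P(1))\log p$ under $P_j$, uniformly in $j$. A change of measure gives

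$$P_j(\tilde{\mathcal S}=\{j\})\le o(1)+p^{1-\eta/2}P_0(\tilde{\mathcal S}=\{j\}).$$

The events on the right are disjoint, so the average over $j$ is at most $o(1)+p^{-\eta/2}$. □

**Proof of Theorem 2(ii):** *Step 1: the first three stretches.* For $0<u\le1$, (A.1) and (A.2) give $E\hat h(u)\asymp h(u)$. Lemma 2 gives $\operatorname{Var}\hat h(u)\le Ch(u)/m$. Both targets in step 1 of the selector tend to infinity. Apply Chebyshev's inequality at the non-random points where $Nh(u)$ is a small or a large constant multiple of a target. By monotonicity of $\hat h$, with probability tending to 1,

$$Nh(\lambda)\asymp\omega\log p,\qquad Nh(\delta)\asymp\omega^{-6}\log p.\tag{A.8}$$

By (A.1), we then have $\lambda\le C\nu(\lambda)\lesssim n^{-1/2}$ and $\lambda/\delta\le C\omega^{7/(2\theta)}$.

By Theorem 1, $\hat{\boldsymbol\beta}^\lambda$ is $\lambda$-accurate with probability tending to 1. On the third stretch, $K\ge\omega^3\log(2q)$ and $mh(\delta)\ge c\omega$. Lemma 4 then gives $\max_{i\in\mathcal S}|\tilde b_i-\beta_i|\le\delta$ with probability tending to 1. Condition on an outcome of the first three stretches with all these properties.

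*Step 2: reduction to non-random filters.* Let $\mathcal A_0\subset\mathcal S$ be the support of $\hat{\boldsymbol\beta}^\lambda$, and let $\mathcal A_j=\mathcal A_0\cup\{i\in\mathcal S:i<j\}$. For each $j\notin\mathcal A_0$, consider the test at lag $j$ performed with $\mathcal A=\mathcal A_j$. If all these tests are correct, induction on $j$ gives $\hat{\mathcal S}=\mathcal S$.

The residuals for this test have the non-random filter

$$g(z)=1+\psi(z)\sum_{i\in\mathcal S}\big(\beta_i-\tilde b_i1\{i\in\mathcal A_j\}\big)z^i.$$

The sum has at most $q$ coefficients. All are at most $\lambda$ in modulus, and those with $i<j$ are at most $\delta$. Therefore

$$|g_j-\beta_j|\le C\delta,\qquad\sum_{k\ge1}\nu(g_k)\le Cq\nu(\lambda),\qquad\sum_{k\ge1}\nu(s_jg_k)\le Cq\lambda^\theta\nu(\lambda).$$

So (A.7) holds. By Lemma 6, on each block and for each $T\in\mathcal D$,

$$P\big(|Z-Z^\circ(g_j)|>1\big)\le n^{-\theta/3}.\tag{A.9}$$

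Put $x=(\log p)/\omega$. Then $x=o(\log n)$ and $x\ge\omega^9\log(2q)$. The core size of these blocks satisfies $m\sim n/\omega$.

*Step 3: zero parameters.* Let $j\notin\mathcal S$, so that $|g_j|\le C\delta$. Since $v_t$ is determined by the errors before time $t$, successive conditioning gives $E\exp Z^\circ(0)=1$. Also

$$Z^\circ(g_j)-Z^\circ(0)\le4d^2\sum_tw_t,\qquad w_t=\tau(g_j\varepsilon_{t-j})|v_t|/(2d).$$

The $w_t$ are iid in $[0,1]$. By (A.8), $mEw_t\le Cm\nu(\delta)\nu(\lambda)\le C\omega^{-3/2}x$. Since $\omega^{w}\le1+\omega w$ on $[0,1]$, Markov's inequality gives

$$P\Big(4d^2\sum_tw_t\ge\frac{x}{2d}\Big)\le\exp\Big(C\omega^{-1/2}x-\frac{x\log\omega}{8d^3}\Big)\le e^{-2x}.$$

Together with (A.9), this yields

$$P\big(Z\ge(1+1/d)x\big)\le e^{1-(1+1/(2d))x}+e^{-2x}+n^{-\theta/3}\le5e^{-(1+1/(2d))x}.$$

The $\omega$ blocks are independent. The probability that some $j\notin\mathcal S$ passes with some $T\in\mathcal D$ is therefore at most $d\,5^\omega p^{-1/(2d)}$. This tends to zero because $\omega^{10}\log2\le\log p$.

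*Step 4: non-zero parameters.* Let $j\in\mathcal S\setminus\mathcal A_0$, so that $|\beta_j|\le\lambda$. The signal condition and Lemma 5 give $mh(\beta_j)\ge cx$. By (A.8), $h(\delta)/h(\beta_j)\le C\omega^{-5}$, and then (A.1) gives $\delta/|\beta_j|\le C\omega^{-5/2}$. Hence $g_j/\beta_j\to1$ and $s_j/\beta_j\to1$ uniformly.

By Lemma 5, there is one test function $T$, depending only on $f$ and $\eta$, such that

$$EZ^\circ(g_j)=m\Psi_T(g_j,s_j)\ge\frac{1+\eta/2}{1+\eta}\cdot\frac{nI(\beta_j)}{\omega}\ge(1+\eta/2)x.$$

This $T$ belongs to $\mathcal D$ for large $n$. Constants may now depend on $T$ and $\eta$. The mean of $Z^\circ(g_j)$ exceeds $(1+1/d)x+1$ by at least $cmh(\beta_j)$.

The summands of $Z^\circ(g_j)$ are bounded and have variance at most $Ch(\beta_j)$. Splitting them by the parity of $\lfloor t/j\rfloor$ gives two sums of independent terms. By Bernstein's inequality and (A.9), a block fails with probability at most $2e^{-cx}+n^{-\theta/3}$. Finally, $q\omega(2e^{-cx}+n^{-\theta/3})\to0$. □

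**Proof of Corollary 1:** For symmetric stable errors, $\varepsilon+\delta\varepsilon'$ has the law of $(1+|\delta|^\alpha)^{1/\alpha}\varepsilon$. Subtracting differential entropies gives $I(\delta)=\alpha^{-1}\log(1+|\delta|^\alpha)$. For finite variance, dominated convergence on $\{|u_\delta|\le R\}$ and (A.3) give $\bar D(\delta)\sim\sigma^2J\delta^2/2$. Now apply Lemma 5 and Theorem 2. □

**Proof of Theorem 3:** Put $\Omega=(np)^{1/\alpha}$ and $N=n-p$, and note that $\beta_1\to0$. With sums over $p<t\le n$, define

$$\hat\Gamma_{ij}=\sum_ty_{t-i}y_{t-j},\qquad W_j=\sum_t\varepsilon_ty_{t-j},\qquad Y=\beta_1\hat\Gamma_{11}+W_1.$$

We have $P(\sum_{t=1}^n\varepsilon_t^2>x^2)\le nh(1/x)\le Cnx^{-\bar\alpha}$. The triangle inequality and a fractional moment bound then give $\max_{i,j}|\hat\Gamma_{ij}|\le\sum_{t=1}^ny_t^2=O_P(n^{2/\bar\alpha})$. Conversely, $4\hat\Gamma_{11}\ge\sum_{p<t<n}\varepsilon_t^2$, so $n^{2/\bar\alpha}/\hat\Gamma_{11}=O_P(1)$.

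We use the bound $E|\sum_tX_t|^\gamma\le2\sum_tE|X_t|^\gamma$. It is trivial for $\gamma\le1$ and holds for martingale differences when $1\le\gamma\le2$ (von Bahr and Esseen, 1965). Taking $\gamma$ just below $\bar\alpha$ gives $W_1=O_P(n^{1/\bar\alpha+\zeta/2})$. Hence $W_1$ and $Y$ are $o_P(\Omega)$.

Suppose that a local minimizer $\mathbf b$ has support $\{1\}$ for some $\lambda$. Its one-sided derivatives give

$$|Y|\ge\hat\Gamma_{11}|b_1|+N(\lambda-|b_1|/a)_+,\qquad|W_j+(\beta_1-b_1)\hat\Gamma_{1j}|\le N\lambda\quad(j\ge2).$$

The first inequality implies $|b_1|\le|Y|/\hat\Gamma_{11}$ and $N\lambda\le|Y|\{1+N/(a\hat\Gamma_{11})\}$. The second then bounds $\max_j|W_j|$ by an $o_P(\Omega)$ variable that does not depend on $\lambda$ or $\mathbf b$. The same is then true of $\max_{j<p}|c_j|$, where

$$c_j=W_j-\beta_1W_{j+1}=\sum_t\varepsilon_t\varepsilon_{t-j}.$$

It remains to prove $\Omega/\max_{j<p}|c_j|=O_P(1)$. Let $t_0$ maximize $|\varepsilon_t|$ over $p<t\le n-p$, and let $j_0$ maximize $|\varepsilon_{t_0+j}|$ over $1\le j<p$. Since $p=o(n)$, these maxima have exact orders $n^{1/\alpha}$ and $p^{1/\alpha}$ in probability. Thus the term $\varepsilon_{t_0}\varepsilon_{t_0+j_0}$ of $c_{j_0}$ has exact order $\Omega$.

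Condition on $t_0$, $j_0$ and these two errors. The other errors are independent, symmetric and stochastically no larger in modulus than $\varepsilon$. At most two further terms of $c_{j_0}$ contain one of the two selected errors, and these terms are $O_P(n^{1/\alpha})$. By the moment bound above, the remaining terms sum to $O_P(n^{1/\bar\alpha+\zeta/2})$. Both contributions are $o_P(\Omega)$, which completes the proof. □
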